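# OPTIMAL CORESETS FOR QUANTILE REGRESSION: ASYMMETRIC LOSSES AND AN ENTROPIC BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coreset is a small reweighted subsample whose empirical loss is within a factor $1\pm\varepsilon$ of the full loss at every parameter value. For asymmetric losses, the known bounds on its size lose logarithmic or polynomial factors. We show that every quantile regression problem with $d$ covariates has a coreset of size $\mathcal O(d/(\tau\varepsilon^2))$ that is valid for all quantile levels in $[\tau,1-\tau]$ at once. We prove a lower bound of the same order whenever $d$ exceeds a fixed, arbitrarily small power of $1/(\tau\varepsilon^2)$. The same results give the optimal size $\mu d/\varepsilon^2$ for the logistic and hinge losses on $\mu$-complex data. The upper bounds follow from one theorem: a sum of nonnegative sublinear functions on $\mathbb R^d$ with asymmetry at most $\mu$ can be sparsified to $\mathcal O(\mu d/\varepsilon^2)$ terms. Its proof rests on a second-order estimate for the entropic barrier of a convex body under Minkowski addition and subtraction. The theorem establishes existence, and we do not give a polynomial-time construction.

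**Keywords:** Coresets; quantile regression; logistic regression; sparsification; entropic barrier; lower bounds.

## 1 Introduction

Replacing a large training set by a small weighted subset is a basic way to reduce the cost of storing data and refitting models. The size of the subset is hardest to control when the loss treats errors of the two signs very differently. Our main example is the quantile regression objective of Koenker and Bassett (1978),

$$L_\tau(\beta)=\sum_{i=1}^n\rho_\tau(Y_i-X_i^T\beta),\qquad \rho_\tau(r)=\tau r_++(1-\tau)r_-, \tag{1.1}$$

where $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ are arbitrary. A vector $w\in[0,\infty)^n$ is an *$\varepsilon$-coreset* at level $\tau$ if

$$\Big|\sum_{i=1}^n w_i\,\rho_\tau(Y_i-X_i^T\beta)-L_\tau(\beta)\Big|\le\varepsilon L_\tau(\beta)\qquad\text{for all }\beta\in\mathbb R^d. \tag{1.2}$$

Its size is the number of nonzero weights. Coresets for other losses are defined in the same way. By symmetry we may take $\tau\le1/2$. The problem is to determine the smallest size $m(d,\tau,\varepsilon)$ that suffices for every data set, however large.

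The case $\tau=1/2$ is the classical problem of embedding subspaces of $L_1$ into $\ell_1^m$. Talagrand (1990) proved the bound $\mathcal O(\varepsilon^{-2}d\log d)$, and Cohen and Peng (2015) developed fast sampling algorithms. Jambulapati et al. (2023) obtained nearly linear bounds for sums of arbitrary norms. Reis and Rothvoss (2026) removed the logarithm of the dimension in the $\ell_1$ problem, reaching $\mathcal O(\varepsilon^{-2}d\log(1/\varepsilon))$ rows. These results use symmetry. To apply them to (1.1) one must ask for accuracy $\tau\varepsilon$, which costs a factor $\tau^{-2}$.

For general $\tau$, Yang et al. (2014) gave a bound that is nearly linear in $1/\tau$ but at least quadratic in $d$. Li et al. (2020) obtained $\widetilde{\mathcal O}(d/(\tau^2\varepsilon^2))$. A parallel literature treats logistic regression, where the complexity measure $\mu$ of Munteanu et al. (2018) takes the place of $1/\tau$. Mai et al. (2021) proved the bound $\widetilde{\mathcal O}(\mu^2d/\varepsilon^2)$, and Munteanu and Omlor (2024) improved it to $\widetilde{\mathcal O}(\mu d/\varepsilon^2)$. The latter is the closest earlier upper bound. It also yields $\widetilde{\mathcal O}(d/(\tau\varepsilon^2))$ terms for (1.1), if the two halves of $\rho_\tau$ may be weighted separately. These constructions sample rows independently, and so cannot avoid a logarithmic factor even when the design consists of repeated coordinate vectors.

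The known lower bounds concern storage. For the logistic loss, Dexter et al. (2024) proved the two separate bounds $\widetilde\Omega(d/\varepsilon^2)$ and $\widetilde\Omega(\mu d)$. For cuts in $\mu$-balanced directed graphs on $d$ vertices, Cheng et al. (2024) proved that $\Omega(\mu d/\varepsilon^2)$ bits are needed. That result requires $d\gtrsim\mu/\varepsilon^2$, and converting bits to rows loses a logarithm.

We determine the optimal size up to constant factors:

$$m(d,\tau,\varepsilon)\asymp\frac{d}{\tau\varepsilon^2}. \tag{1.3}$$

The upper bound holds for all parameter values, with an absolute constant. The lower bound holds when $d\ge2q(\tau\varepsilon^2)^{-1/q}$ for any fixed integer $q$, with a constant depending on $q$. We obtain the corresponding answer $\mu d/\varepsilon^2$ for the logistic and hinge losses. Our general theorem does not require each loss to depend on a single linear form.

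Several ingredients of the proof come from earlier work. The use of an upper and a lower barrier is due to Batson et al. (2012). The idea of controlling sparsification through volumes of Minkowski sums and differences is due to Reis and Rothvoss (2026), and the underlying volume inequalities are classical (Matheron, 1978). Volume is invariant under translation, so it cannot certify that an asymmetric body contains the origin. We replace it by the entropic barrier of Bubeck and Eldan (2015), evaluated at the origin and regarded as a function of the body. The main new step is an expansion of this function whose remainder grows only linearly with the asymmetry.

### 1.1 Organization of the Paper

Section 2 defines the barrier. Section 3 states the general sparsification theorem and the three lemmas behind it. Section 4 derives coresets for quantile regression, classification and directed cuts. Section 5 gives the matching lower bounds, and Section 6 discusses what remains open. All proofs are in Section 7.

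### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $r_+=\max(r,0)$ and $r_-=\max(-r,0)$. The number of nonzero entries of $w$ is $\|w\|_0$. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Omega$ hide polylogarithmic factors. A function $h:\mathbb R^d\to\mathbb R$ is *sublinear* if it is convex and $h(tx)=th(x)$ for $t\ge0$. The support function of a compact convex set $D$ is $h_D(x)=\max_{z\in D}\langle z,x\rangle$. The Minkowski sum is $K+D$, and the Minkowski difference is $K\ominus D=\{z:z+D\subseteq K\}$.

## 2 Preliminaries: the entropic barrier

The nonnegative sublinear functions are exactly the support functions of compact convex sets containing the origin. For example, $x\mapsto\rho_\tau(a^Tx)$ is the support function of the segment $\{\eta a:\tau-1\le\eta\le\tau\}$. The coefficient $\eta$ is the dual variable of quantile regression, a centered regression rank score in the terminology of Gutenbrunner and Jurečková (1992). Our argument takes place in this dual space.

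For a compact convex set $K\subset\mathbb R^d$, possibly empty, define

$$\Psi(K)=\inf_{\theta\in\mathbb R^d}\ \log\int_Ke^{\langle\theta,z\rangle}dz\ \in[-\infty,\infty). \tag{2.1}$$

Thus $-\Psi(K)$ is the value at the origin of the entropic barrier of $K$.

**Proposition 2.1.** *The function $\Psi$ has the following properties.*

(a) *It is nondecreasing under inclusion, and $\Psi(sK)=\Psi(K)+d\log s$ for $s>0$.*

(b) *It is finite if and only if $0$ is an interior point of $K$. In that case the infimum is attained at a unique point $\theta_K$, and $p_K(z)=\exp\{\langle\theta_K,z\rangle-\Psi(K)\}$ satisfies $\int_Kp_K=1$ and $\int_Kz\,p_K(z)\,dz=0$.*

(c) *Suppose also that $K$ is a polytope with facets $P_j$ and outer unit normals $\omega_j$. Set*

$$R_K(h)=\sum_jh(\omega_j)\int_{P_j}p_K, \tag{2.2}$$

*where the integrals are taken with respect to surface measure. Then $h(\theta_K)\le R_K(h)$ for every sublinear $h$.*

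The functional $R_K$ is linear and monotone in $h$. It will serve as the derivative of $\Psi$.

We apply $\Psi$ to differences of sublinear functions through their Wulff shapes. For a continuous, positively homogeneous $g$, put

$$W(g)=\{z:\langle z,x\rangle\le g(x)\text{ for all }x\},\qquad\Psi(g)=\Psi(W(g)).$$

The set $W(g)$ is compact and convex. If $\Psi(g)$ is finite, then $0\in W(g)$ and hence $g\ge0$. Directly from the definition,

$$W(g+h_D)\supseteq W(g)+D,\qquad W(g-h_D)\supseteq W(g)\ominus D. \tag{2.3}$$

## 3 Sparsification of Asymmetric Sums

Given functions $h_1,\dots,h_n$ on $\mathbb R^d$, write $F=\sum_ih_i$ and $F_w=\sum_iw_ih_i$. We work under two conditions.

- **(S)** Each $h_i$ is nonnegative and sublinear.
- **(A)** For some $\mu\ge1$, we have $F(-x)\le\mu F(x)$ for all $x\in\mathbb R^d$.

Condition **(A)** restricts only the sum. An individual term may vanish on a half-space.

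**Theorem 3.1.** *There is an absolute constant $C$ with the following property. If* **(S)** *and* **(A)** *hold and $\varepsilon\in(0,1)$, then some $w\in[0,\infty)^n$ satisfies*

$$\|w\|_0\le\frac{C\mu d}{\varepsilon^2}\qquad\text{and}\qquad F(x)\le F_w(x)\le(1+\varepsilon)F(x)\quad\text{for all }x\in\mathbb R^d.$$

At $\mu=1$ the theorem gives $\mathcal O(d/\varepsilon^2)$ terms for sums of norms, without a factor $\log(1/\varepsilon)$. Our concern is the dependence on $\mu$, which comes from the following estimate.

**Lemma 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $K$ be a polytope with $0$ in its interior, and let $D$ be a compact convex set containing $0$. Put*

$$R=R_K(h_D),\qquad\kappa=R+h_D(-\theta_K).$$

*If $\kappa\le c_0$, then*

$$\Psi(K+D)\ge\Psi(K)+R-C_0R\kappa,\qquad\Psi(K\ominus D)\ge\Psi(K)-R-C_0R\kappa.$$

In our application $\kappa$ can be about $\mu$ times larger than $R$. A remainder of order $\kappa^2$ would therefore lead to $\mu^2d/\varepsilon^2$ terms. The remainder $R\kappa$ saves one factor of $\mu$.

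The proof of Theorem 3.1 reduces to the following polyhedral case.

- **(P)** Each $h_i$ is the support function of a polytope $D_i\neq\{0\}$ containing $0$, and $F(x)>0$ for $x\ne0$.

Fix $\varepsilon\in(0,1)$, and set $\gamma=\varepsilon/7$ and $\lambda=d/\gamma$. For $w\in[0,\infty)^n$ and $u\ge0$, define

$$\Phi(w,u)=\Psi\big((1+u)F-F_w\big)+\Psi(F_w-F)-\lambda u-2\Psi(\gamma F)+2d, \tag{3.1}$$

and let

$$V(m)=\sup\{\Phi(w,u):\|w\|_0\le m\}.$$

The last two terms in (3.1) are a normalization.

**Lemma 2.** *Under* **(P)**, *we have $V(n)\ge0$. If $\Phi(w,u)\ge-d$, then $F\le F_w\le(1+\varepsilon)F$. If $V(m)>-d$, then the supremum defining $V(m)$ is attained.*

**Lemma 3.** *Suppose that* **(P)** *and* **(A)** *hold. If $V(m)>-d$ and $m\ge20\mu\lambda/c_0$, then*

$$V(m-1)\ge V(m)-\frac{160\,C_0\,\mu\lambda^2}{m^2}.$$

Lemma 3 is proved by deleting one term from an optimal weight vector. Optimality makes the first-order changes in the two barriers cancel, so only the remainders from Lemma 1 are lost. These losses are summable in $m$, which is why the final bound does not depend on $n$.

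## 4 Coresets for Asymmetric Losses

### 4.1 Quantile Regression

**Theorem 4.1.** *Let $\tau\in(0,1/2]$ and $\varepsilon\in(0,1)$. Every data set admits weights $w\ge0$ with $\|w\|_0\le C(d+1)/(\tau\varepsilon^2)$ such that*

$$L_t(\beta)\le\sum_{i=1}^nw_i\,\rho_t(Y_i-X_i^T\beta)\le(1+\varepsilon)L_t(\beta)$$

*for all $\beta\in\mathbb R^d$ and all $t\in[\tau,1-\tau]$.*

Both inequalities survive the addition of a nonnegative penalty. One coreset therefore gives $(1+\varepsilon)$-approximate solutions for every level in the range, every such penalty, and every constraint set.

### 4.2 Logistic and Hinge Losses

For labels $Y_i\in\{-1,1\}$, put $a_i=-Y_iX_i$. Following Munteanu et al. (2018), the data are *$\mu$-complex*, with $\mu\ge1$, if

$$\sum_i(a_i^T\beta)_-\le\mu\sum_i(a_i^T\beta)_+\qquad\text{for all }\beta.$$

We consider objectives $\sum_i\ell(a_i^T\beta)$ under the following condition.

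- **(L)** The loss $\ell$ is convex, nondecreasing and $1$-Lipschitz, and $\ell(r)\ge r_+$.

This covers the logistic loss $\log(1+e^r)$, the hinge loss $(1+r)_+$, and $r_+$ itself.

**Theorem 4.2.** *Under* **(L)**, *for $\varepsilon\in(0,1)$, every $\mu$-complex data set has an $\varepsilon$-coreset of size at most $3C\mu(d+1)/\varepsilon^2$.*

### 4.3 Directed Cuts

A weighted directed graph is *$\mu$-balanced* if the weight entering any vertex set is at most $\mu$ times the weight leaving it.

**Corollary 4.3.** *For $\varepsilon\in(0,1)$, every $\mu$-balanced directed graph on $d$ vertices has a reweighted subgraph with at most $C\mu d/\varepsilon^2$ arcs that preserves every directed cut within a factor $1+\varepsilon$.*

This removes the factor $\log d$ from the size bound of Cen et al. (2021).

## 5 Lower Bounds

We prove the lower bound for a larger class of summaries, in which the two halves of the loss may receive different weights.

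**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $\tau,\varepsilon\in(0,1/2]$, let $q\ge1$ be an integer, and suppose that $d\ge2q(\tau\varepsilon^2)^{-1/q}$. Then there is a zero-one matrix $A$ with $d$ columns, whose column space contains the constant vectors, such that the following holds. If $w',w''\ge0$ satisfy*

$$\Big|\sum_i\big\{\tau w_i'(r_i)_++(1-\tau)w_i''(r_i)_-\big\}-\sum_i\rho_\tau(r_i)\Big|\le\varepsilon\sum_i\rho_\tau(r_i) \tag{5.1}$$

*for every $r$ in the column space of $A$, then $\|w'+w''\|_0\ge c^q\,d/(\tau\varepsilon^2)$.*

The matrix is the design of an additive model with $q+1$ categorical factors. For $q=1$ it corresponds to a complete bipartite graph, as in the constructions of Cen et al. (2021) and Cheng et al. (2024). Additional factors lower the required dimension. The proof uses a random-sign discrepancy argument in the style of Erdős and Spencer (1972).

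**Corollary 5.2.** *Under the conditions of Theorem 5.1,*

$$c^q\,\frac{d}{\tau\varepsilon^2}\le m(d,\tau,\varepsilon)\le2C\,\frac{d}{\tau\varepsilon^2}.$$

*Moreover, suppose that $\mu\ge1$, $\varepsilon\le1/2$ and $d\ge2q\{(1+\mu)/\varepsilon^2\}^{1/q}$. Then there is a $\mu$-complex data set on which, for every loss satisfying* **(L)**, *each $\varepsilon$-coreset has size at least $c^q\mu d/\varepsilon^2$.*

## 6 Discussion

The dimension, the asymmetry and the inverse squared accuracy enter the optimal coreset size as a plain product. Covering all levels in $[\tau,1-\tau]$ costs no more, in order, than covering the single level $\tau$.

Two questions remain open. First, our proof optimizes integrals over Wulff shapes, and we do not know how to find the weights in polynomial time. Sampling remains the practical method, and we have not tried to make the constants small. Second, the lower bound weakens when $d$ is smaller than every fixed power of $1/(\tau\varepsilon^2)$. We do not determine the optimal size in that regime, which includes fixed $d$.

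# Supplementary Material

The proofs follow the order of the sections. Each theorem is proved before the lemmas on which it depends.

## 7 Technical Proofs

### 7.1 Preparatory Lemmas

We use the following published results.

**Lemma 4** (Prékopa, 1973; Lovász and Vempala, 2007, Lemma 5.5).

(a) *If a measure $\nu$ on $\mathbb R^d$ has a log-concave density, then $\nu(\alpha K+(1-\alpha)K')\ge\nu(K)^\alpha\nu(K')^{1-\alpha}$ for nonempty compact convex $K,K'$ and $\alpha\in(0,1)$.*

(b) *Under a log-concave probability density, a nonzero linear functional with standard deviation $\sigma$ has a log-concave density bounded by $1/\sigma$.*

**Lemma 5** (Bonami's inequality; O'Donnell, 2014, Chapter 9). *A polynomial $Z$ of degree at most $q$ in independent uniform signs satisfies $\mathbb EZ^4\le9^q(\mathbb EZ^2)^2$. Hence, by Hölder's inequality, $\mathbb E|Z|\ge3^{-q}(\mathbb EZ^2)^{1/2}$.*

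We also need an elementary fact. If $Z$ has a density bounded by $M$, then $\mathbb P(|Z-a|>s)\ge1-2Ms$ for every $a$. Integrating over $s$ gives

$$\mathbb E|Z|\ge\frac1{4M},\qquad\operatorname{Var}Z\ge\frac1{12M^2}. \tag{7.1}$$

### 7.2 Proofs for Section 2

*Proof of Proposition 2.1.* Monotonicity is immediate, and the scaling identity is a change of variables.

If $0$ is not interior to $K$, then $K\subseteq\{z:\langle v,z\rangle\le0\}$ for some $v\ne0$. Taking $\theta=tv$ with $t\to\infty$ gives $\Psi(K)=-\infty$. If $0$ is interior, the integral in (2.1) is smooth and strictly convex in $\theta$, and it tends to infinity with $\|\theta\|_2$. It has a unique minimizer, where its gradient vanishes. This proves (b).

Since $\nabla p_K=\theta_Kp_K$, the divergence theorem gives $\theta_K=\sum_j\omega_j\int_{P_j}p_K$. Part (c) follows from sublinearity. □

### 7.3 Proofs for Section 3

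*Proof of Theorem 3.1.* First assume **(P)**. Put

$$m_0=\Big\lceil\max\Big\{\frac{20\mu\lambda}{c_0},\ \frac{320\,C_0\,\mu\lambda^2}{d}\Big\}\Big\rceil.$$

Since $\lambda=7d/\varepsilon$, we have $m_0=\mathcal O(\mu d/\varepsilon^2)$. If $n\le m_0$, take all weights equal to one. Otherwise start from $V(n)\ge0$ and apply Lemma 3 repeatedly. Downward induction shows that, for $m_0\le m\le n$,

$$V(m)\ge-160\,C_0\mu\lambda^2\sum_{k=m+1}^nk^{-2}\ge-\frac{160\,C_0\mu\lambda^2}{m_0}\ge-\frac d2.$$

In particular, the hypothesis $V(m)>-d$ holds at every step. Lemma 2 with $m=m_0$ gives the required weights.

Now assume only **(S)** and **(A)**. The set $\mathcal N=\{F=0\}$ is a convex cone, and it is symmetric by **(A)**, so it is a subspace. Every $h_i$ vanishes on $\mathcal N$. By subadditivity, every $h_i$ is then invariant under translation by $\mathcal N$. If $\mathcal N=\mathbb R^d$, take $w=0$. Otherwise restrict to $\mathcal N^\perp$ and discard the terms that vanish identically. We may thus assume that $F$ is positive away from the origin and that no $h_i$ is identically zero.

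Approximate the convex set associated with $h_i$ from inside by polytopes containing $0$. Their support functions $h_i^{(k)}\le h_i$ converge to $h_i$ uniformly on the unit sphere. For large $k$, their sum lies between $F/2$ and $F$, so it satisfies **(A)** with $2\mu$, and **(P)** holds. Let $w^{(k)}$ be the weights given by the first part of the proof.

Choose $x_i$ with $h_i(x_i)>0$. The inequality $w_i^{(k)}h_i^{(k)}(x_i)\le2F(x_i)$ shows that the sequence $w^{(k)}$ is bounded. Any limit point satisfies the support bound and both required inequalities. □

*Proof of Lemma 1.* Write $h=h_D$, $\theta=\theta_K$ and $p=p_K$. Let $\nu$ be the measure with density $p$ on all of $\mathbb R^d$, so that $\nu(K)=1$.

If $R=0$, then $h$ vanishes at every facet normal. These normals positively span $\mathbb R^d$, so $D=\{0\}$ and there is nothing to prove. Assume $R>0$, and set

$$C_1=2\cdot10^5,\qquad c_0=\frac1{128\,C_1},\qquad T=\frac1\kappa\ge1.$$

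The proof has four steps. We describe the added and removed regions by prisms, bound second moments on a larger body, transfer that bound to the prisms, and finally minimize over the exponential tilt.

**Step 1.** Consider the facets with $h(\omega_j)>0$. For each, choose $v_j\in D$ with $\langle v_j,\omega_j\rangle=h(\omega_j)$. By Proposition 2.1(c),

$$|\langle\theta,v_j\rangle|\le\max\{h(\theta),h(-\theta)\}\le\kappa. \tag{7.2}$$

For an interval $I$, let $Q_j(I)=\{z+sv_j:z\in P_j,\ s\in I\}$. For measurable $f\ge0$,

$$\int_{Q_j(I)}f\,d\nu=h(\omega_j)\int_{P_j}p(z)\int_If(z+sv_j)\,e^{s\langle\theta,v_j\rangle}\,ds\,dz. \tag{7.3}$$

We claim that two statements hold for every $t>0$.

(i) The prisms $Q_j([0,t])$ lie in $K+tD$. Up to null sets, they are disjoint from $K$ and from one another.

(ii) The prisms $Q_j([-t,0])$ cover $K\setminus(K\ominus tD)$.

In (i), the inclusion holds because $D$ is convex and contains $0$. A point $z+sv_j$ with $z\in P_j$ and $s>0$ violates the $j$th facet inequality, so it is outside $K$. Next suppose that $z+sv_j=z'+s'v_k$, where $j\ne k$, $s,s'\ge0$, and $z,z'$ lie in the relative interiors of $P_j,P_k$. Taking inner products with $\omega_j$ gives

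$$s\,h(\omega_j)=\langle z'-z,\omega_j\rangle+s'\langle v_k,\omega_j\rangle<s'h(\omega_j).$$

Hence $s<s'$. Using $\omega_k$ gives $s'<s$, a contradiction.

For (ii), take $z\in K\setminus(K\ominus tD)$. The largest $s\ge0$ with $z+sD\subseteq K$ is

$$s=\min_{j:\,h(\omega_j)>0}\frac{h_K(\omega_j)-\langle z,\omega_j\rangle}{h(\omega_j)},$$

and $s<t$. For a minimizing $j$, the point $z+sv_j$ lies in $K$ and on the hyperplane of $P_j$. Thus $z\in Q_j([-t,0])$.

Note that $K\ominus tD\subseteq K$, since $0\in D$. From (ii), (7.2) and (7.3),

$$\nu(K\ominus tD)\ge1-tRe^{t\kappa}. \tag{7.4}$$

**Step 2.** Let $\widetilde K=K+TD$ and $M=\nu(\widetilde K)\ge1$. Convexity of $K$ gives, for small $t>0$,

$$\frac t{t+T}\widetilde K+\frac T{t+T}(K\ominus tD)\subseteq K.$$

Lemma 4(a) and (7.4) imply $M\le(1-tRe^{t\kappa})^{-T/t}$. Letting $t\downarrow0$, we obtain $M\le e^{TR}\le e$.

Fix $\xi\ne0$, and put $Z(z)=\langle\xi,z\rangle$ and $\sigma^2=\int_KZ^2d\nu$. By Proposition 2.1(b), $\int_KZ\,d\nu=0$. Let $\tilde a$ and $\tilde\sigma^2$ be the mean and variance of $Z$ under the log-concave probability measure $M^{-1}\nu|_{\widetilde K}$.

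By Lemma 4(b), the density of $Z$ under this measure is at most $1/\tilde\sigma$. Its density under $\nu|_K$ is therefore at most $M/\tilde\sigma$, and (7.1) gives $\tilde\sigma^2\le12M^2\sigma^2$. Also,

$$M\tilde\sigma^2\ge\int_K(Z-\tilde a)^2d\nu\ge\tilde a^2.$$

Consequently,

$$\int_{\widetilde K}Z^2d\nu=M(\tilde\sigma^2+\tilde a^2)\le12M^3(1+M)\sigma^2\le900\,\sigma^2. \tag{7.5}$$

**Step 3.** An affine function $f$ on $\mathbb R$ with slope $b$ satisfies

$$\frac1T\int_0^Tf^2=f(T/2)^2+\frac{b^2T^2}{12}.$$

If $|s|\le1$, then $|s-T/2|\le3T/2$. The Cauchy–Schwarz inequality therefore gives $f(s)^2\le28\,T^{-1}\int_0^Tf^2$.

Apply this to $f(s)=Z(z+sv_j)$ in (7.3). By (7.2), the exponential factor is at most $e$ on $[-1,1]$ and at least $e^{-1}$ on $[0,T]$. Hence, for $I=[0,1]$ or $I=[-1,0]$,

$$\sum_j\int_{Q_j(I)}Z^2d\nu\le28e^2\kappa\sum_j\int_{Q_j([0,T])}Z^2d\nu\le C_1\kappa\sigma^2. \tag{7.6}$$

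The last inequality uses (i) and (7.5).

**Step 4.** We treat the two assertions together.

- For addition, let $E=\bigcup_jQ_j([0,1])$ and $K'=K\cup E\subseteq K+D$.
- For subtraction, let $E=K\setminus(K\ominus D)$ and $K'=K\setminus E=K\ominus D$.

Use the upper sign for addition and the lower sign for subtraction. Step 1 and (7.6) give

$$\nu(K')\ge1\pm R-2R\kappa,\qquad\nu(E)\le3R,\qquad\int_EZ^2d\nu\le C_1\kappa\sigma^2.$$

Since $Z$ is centered on $K$, the Cauchy–Schwarz inequality gives

$$\Big|\int_{K'}Z\,d\nu\Big|=\Big|\int_EZ\,d\nu\Big|\le\sigma\sqrt{3C_1R\kappa}.$$

By centering, Lemma 4(b) and (7.1), we have $\int_KZ_+\,d\nu=\frac12\int_K|Z|\,d\nu\ge\sigma/8$. Therefore

$$\int_{K'}Z_+^2\,d\nu\ge\frac{\sigma^2}{64}-C_1\kappa\sigma^2\ge\frac{\sigma^2}{128}.$$

Now use $e^x\ge1+x+x_+^2/2$, and then minimize the resulting quadratic in $\sigma$:

$$\int_{K'}e^Zd\nu\ge\nu(K')-\sigma\sqrt{3C_1R\kappa}+\frac{\sigma^2}{256}\ge1\pm R-C_2R\kappa, \tag{7.7}$$

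where $C_2=192C_1+2$. The final bound does not depend on $\xi$, and it also holds for $\xi=0$.

The left side of (7.7) equals $e^{-\Psi(K)}\int_{K'}e^{\langle\theta+\xi,z\rangle}dz$. Taking the infimum over $\xi$ shows that the change in $\Psi$ is at least $\log(1+y)$, where $y=\pm R-C_2R\kappa$. Since $C_2\kappa\le2$, we have $|y|\le3R\le1/2$. Using $R\le\kappa$,

$$\log(1+y)\ge y-y^2\ge\pm R-(C_2+9)R\kappa.$$

This proves the lemma with $C_0=C_2+9$. □

*Proof of Lemma 2.* The choice $w_i=1+\gamma$ for all $i$, with $u=2\gamma$, gives $\Phi=0$. Hence $V(n)\ge0$.

Suppose that $\Phi(w,u)$ is finite. Then both $(1+u)F-F_w$ and $F_w-F$ are positive away from the origin. Their sum is $uF$, so $u>0$ and each is at most $uF$. By Proposition 2.1(a),

$$\Phi(w,u)\le d\,\{2\log(u/\gamma)-u/\gamma+2\}.$$

The expression in braces is less than $-1$ when $u/\gamma\ge7$. Thus $\Phi(w,u)\ge-d$ implies $u\le\varepsilon$, and hence $F\le F_w\le(1+\varepsilon)F$. Since no $h_i$ vanishes identically, it also follows that the set $\{\Phi\ge-d\}$ is bounded.

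It remains to check upper semicontinuity. Let $g_k\to g$ be linear combinations of the $h_i$ with convergent coefficients. The sets $W(g_k)$ lie in a common ball, and a point belonging to infinitely many of them belongs to $W(g)$. By the reverse Fatou lemma, $\int_{W(g)}e^{\langle\theta,z\rangle}dz$ is upper semicontinuous in the coefficients for each $\theta$. Taking logarithms and the infimum over $\theta$ preserves this property.

Hence $\Phi$ is upper semicontinuous, and $\{\Phi\ge-d,\ \|w\|_0\le m\}$ is compact. If $V(m)>-d$, this set is nonempty and the supremum is attained on it. □

*Proof of Lemma 3.* Let $(w,u)$ attain $V(m)$, and let $S$ be the support of $w$. If $|S|<m$, then $V(m-1)=V(m)$. Assume $|S|=m$. By Lemma 2, $F\le F_w\le2F$. Put

$$U=W\big((1+u)F-F_w\big),\qquad L=W(F_w-F).$$

Both sets contain $0$ in their interiors. Both are also polytopes. Indeed, under **(P)**, finitely many polyhedral cones cover $\mathbb R^d$ with every $h_i$ linear on each cone, and it suffices to impose the inequalities defining $W$ at the generators of these cones.

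We first derive the optimality conditions. For $i\in S$ and small $t>0$, apply (2.3) and Lemma 1 to both bodies with $D=tD_i$. This gives

$$\Phi(w\pm te_i,u)\ge\Phi(w,u)\pm t\{R_L(h_i)-R_U(h_i)\}-\mathcal O(t^2).$$

Both perturbations are feasible, so $R_L(h_i)=R_U(h_i)$. Applying Lemma 1 to $U$ with $D=t\sum_iD_i$ gives

$$\Phi(w,u+t)\ge\Phi(w,u)+t\{R_U(F)-\lambda\}-\mathcal O(t^2),$$

so $R_U(F)\le\lambda$. Setting $r_i=w_iR_U(h_i)=w_iR_L(h_i)$ for $i\in S$, we conclude that

$$\sum_{i\in S}r_i=R_L(F_w)=R_U(F_w)\le2R_U(F)\le2\lambda. \tag{7.8}$$

We now use **(A)**. For $K\in\{U,L\}$, Proposition 2.1(c) and (7.8) yield

$$F_w(-\theta_K)\le2F(-\theta_K)\le2\mu F_w(\theta_K)\le2\mu R_K(F_w)\le4\mu\lambda.$$

The numbers $\kappa_i=r_i+w_ih_i(-\theta_U)+w_ih_i(-\theta_L)$ therefore sum to at most $10\mu\lambda$. By averaging, some $i\in S$ has $r_i/(2\lambda)+\kappa_i/(10\mu\lambda)\le2/m$. For this index,

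$$r_i\le\frac{4\lambda}m,\qquad\kappa_i\le\frac{20\mu\lambda}m\le c_0.$$

Set its weight to zero. By (2.3), the two new Wulff shapes contain $U+w_iD_i$ and $L\ominus w_iD_i$. In Lemma 1 the first-order terms $r_i$ and $-r_i$ cancel, so

$$V(m-1)\ge\Phi(w-w_ie_i,u)\ge V(m)-2C_0r_i\kappa_i\ge V(m)-\frac{160\,C_0\mu\lambda^2}{m^2}.\qquad\square$$

### 7.4 Proofs for Section 4

*Proof of Theorem 4.1.* On $\mathbb R^{d+1}$, define $h_i(\beta,s)=\rho_\tau(sY_i-X_i^T\beta)$. These functions satisfy **(S)** and **(A)** with $\mu=(1-\tau)/\tau$. Let $w$ be given by Theorem 3.1.

Evaluating at $(\beta,1)$ proves the claim at level $\tau$. Since $\rho_\tau(-r)=\rho_{1-\tau}(r)$, evaluating at $(-\beta,-1)$ proves it at level $1-\tau$. The function $\rho_t(r)$ is affine in $t$, so the claim holds at every intermediate level. □

*Proof of Theorem 4.2.* Write $\ell(r)=\sup(br+v)$, where the supremum runs over the supporting lines of $\ell$. Each has slope $b\in[0,1]$. If it touches the graph at $r_0$, its intercept $v=\ell(r_0)-br_0$ lies in $[0,\ell(0)]$, because $\ell(r_0)\ge(r_0)_+\ge br_0$. Hence

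$$H(r,s)=\sup\,(br+v|s|)$$

is finite and sublinear, and $H(r,s)=|s|\,\ell(r/|s|)$ for $s\ne0$.

Monotonicity and the Lipschitz property give $\ell(-r)\le\ell(r)+2r_-$. It follows, using continuity at $s=0$, that

$$H(r,s)\ge r_+,\qquad H(-r,-s)\le H(r,s)+2r_-.$$

Take $h_i(\beta,s)=H(a_i^T\beta,s)$. For $\mu$-complex data,

$$F(-\beta,-s)\le F(\beta,s)+2\mu\sum_i(a_i^T\beta)_+\le3\mu F(\beta,s).$$

Apply Theorem 3.1 in $\mathbb R^{d+1}$ and set $s=1$. □

*Proof of Corollary 4.3.* For an arc from $a$ to $b$ with weight $c_{ab}$, take $h_{ab}(x)=c_{ab}(x_a-x_b)_+$. Then $F(x)$ is the integral over $t$ of the weight leaving $\{a:x_a>t\}$, and $F(-x)$ is the integral of the weight entering that set. Thus **(A)** holds. Apply Theorem 3.1 and evaluate at indicator vectors. □

### 7.5 Proofs for Section 5

*Proof of Theorem 5.1.* We first show that (5.1) controls the total weight of every product set. We then show that this is impossible unless more than half of the rows are kept.

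**Part I.** Put

$$M=\begin{cases}200^{-2q}/(\tau\varepsilon^2),&\varepsilon\le10^{-3q},\\[2pt] 1/\{5(q+1)\tau\},&\varepsilon>10^{-3q},\end{cases}$$

and let $k=\max\{1,\lfloor M^{1/q}\rfloor\}$, $N=k^q$ and $k_0=\lfloor d/2\rfloor\ge d/3$. Then $N\ge2^{-q}M$, and $N\le M$ whenever $M\ge1$.

Index the $n=k_0N$ rows by $(v,z)\in[k_0]\times[k]^q$, and define $A$ by

$$(Ax)_{v,z}=x_{0,v}+\sum_{l=1}^qx_{l,z_l}.$$

Since $k\le(\tau\varepsilon^2)^{-1/q}\le d/(2q)$, this uses $k_0+qk\le d$ columns. Add zero columns if necessary.

Let $w',w''$ satisfy (5.1). Put $\bar w=\tau w'+(1-\tau)w''$ and $\Delta=\bar w-\mathbf 1$. For a set $\Pi$ of rows, let $\Delta(\Pi)$ denote the sum of $\Delta$ over $\Pi$. The weighted and unweighted losses are

$$\widetilde{\mathcal L}(r)=\tau\langle w',r\rangle+\langle\bar w,r_-\rangle,\qquad\mathcal L(r)=\tau\langle\mathbf 1,r\rangle+\langle\mathbf 1,r_-\rangle.$$

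Given a product set $\Pi=U_0\times U_1\times\dots\times U_q$, let

$$r_{v,z}=-1+\mathbb I\{v\notin U_0\}+\sum_{l=1}^q\mathbb I\{z_l\notin U_l\}.$$

The vectors $r$, $r+\mathbf 1$ and $\mathbf 1$ lie in the column space of $A$. Moreover, $-1\le r\le q$, and $r_-$ is the indicator of $\Pi$. Writing $G=\widetilde{\mathcal L}-\mathcal L$, we have $\Delta(\Pi)=G(r)-G(r+\mathbf 1)+G(\mathbf 1)$. Three applications of (5.1) give

$$|\Delta(\Pi)|\le\varepsilon\{|\Pi|+2(q+1)\tau n\}. \tag{7.9}$$

Suppose, for a contradiction, that $\|\bar w\|_0\le n/2$. Call a row *omitted* if $\bar w$ vanishes there, so that $\Delta=-1$ on that row.

**Part II.** Suppose that $\varepsilon\le10^{-3q}$. Then $\tau N\ge2^{-q}200^{-2q}\varepsilon^{-2}\ge1$, and $M\ge1$. Put $s=\lceil\tau^{1/q}k\rceil\le k$ and $b=s^q$. Then

$$\tau N\le b\le2^q\tau N\le2^q\,200^{-2q}\varepsilon^{-2}. \tag{7.10}$$

Average over the product sets $B\subseteq[k]^q$ whose sides all have size $s$. For some such $B$, at least half of the rows in $[k_0]\times B$ are omitted. Let $N_v\le b$ be the number of omitted rows in $\{v\}\times B$, so that $\sum_vN_v\ge k_0b/2$.

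Let $\chi_{l,j}$, for $l\in[q]$ and $j\in[k]$, be independent uniform signs, and define

$$Z_v=\sum_{z\in B}\Delta_{v,z}\prod_{l=1}^q\chi_{l,z_l}.$$

The products are orthonormal, so $\mathbb EZ_v^2\ge N_v$. By Lemma 5,

$$\mathbb E\sum_v|Z_v|\ge3^{-q}\sum_v\frac{N_v}{\sqrt b}\ge\frac{3^{-q}k_0\sqrt b}{2}. \tag{7.11}$$

For an upper bound, let $B'\subseteq B$ be a product set. Split $[k_0]$ according to the sign of $\Delta(\{v\}\times B')$ and apply (7.9) to both parts. Since $\tau n\le k_0b$,

$$\sum_v|\Delta(\{v\}\times B')|\le\varepsilon\{k_0b+4(q+1)\tau n\}\le9q\,\varepsilon k_0b.$$

Every realization of the signs divides $B$ into at most $2^q$ product sets, on each of which $\prod_l\chi_{l,z_l}$ is constant. Hence $\sum_v|Z_v|\le9q\,2^q\varepsilon k_0b$. Together with (7.10) and (7.11), this gives

$$1\le18q\,6^q\,\varepsilon\sqrt b\le\Big(\frac{108\sqrt2}{200}\Big)^q<1,$$

a contradiction.

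**Part III.** Suppose that $\varepsilon>10^{-3q}$. If $k=1$, the column space is all of $\mathbb R^n$. Taking $r=-e_i$ in (5.1) shows that no row is omitted, a contradiction.

If $k\ge2$, then $N\le M$. For some $z$, the set $U_0$ of those $v$ for which $(v,z)$ is omitted has size at least $k_0/2$. Apply (7.9) to $U_0\times\{z\}$ and use $\varepsilon\le1/2$. We obtain

$$|U_0|\le2(q+1)\tau k_0N\le\frac{2k_0}5,$$

which is again a contradiction.

In all cases, therefore, $\|w'+w''\|_0=\|\bar w\|_0>n/2\ge2^{-q}Md/6$. For either choice of $M$, this is at least $10^{-9q}d/(\tau\varepsilon^2)$. □

*Proof of Corollary 5.2.* The upper bound is Theorem 4.1. For the lower bound, take the design $A$ of Theorem 5.1 and a constant response. The residual vector then ranges over the column space of $A$, so any coreset $w$ satisfies (5.1) with $w'=w''=w$.

For the second assertion, put $\tau=1/(1+\mu)$ and replace each row $a_i$ of $A$ by the two rows $\tau a_i$ and $-(1-\tau)a_i$. The sum of the positive parts of the new linear forms is $\sum_i\rho_\tau(a_i^T\beta)$. Since $\rho_\tau(-r)\le\mu\rho_\tau(r)$, the new data are $\mu$-complex.

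Under **(L)** we have $r_+\le\ell(r)\le\ell(0)+r_+$, so $\ell(tr)/t\to r_+$ as $t\to\infty$. Evaluate the coreset inequality at $t\beta$, divide by $t$, and pass to the limit. The result is (5.1), with $w'$ and $w''$ the weights on the two groups of rows. Theorem 5.1 shows that at least $c^q(1+\mu)d/\varepsilon^2$ weights are nonzero. □
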